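\documentclass[12pt]{article}
\usepackage[letterpaper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lap}{Lap}
\allowdisplaybreaks

\title{Sparse recovery from Gaussian quadratic equations:\\
sharp low-degree barriers for i.i.d.\ signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a vector in $\R^n$ with bounded i.i.d.\ entries from $m$ Gaussian quadratic equations, with or without linear terms. When the law of the entries is fixed and $m/n\to\alpha$, we prove that no polynomial estimator of degree $o(\sqrt n)$ asymptotically improves on the mean squared error given by the first stable fixed point of state evolution. This holds for exactly noiseless equations, and extends to degree $o(n)$ under Gaussian noise of any fixed positive variance. If the entries have nonzero mean or the equations have a linear term, a polynomial time iteration comes arbitrarily close to this error for all but countably many $\alpha$. Linear compressed sensing is a special case. For noiseless equations and Bernoulli signals with $k\to\infty$, $k=o(n)$ expected nonzero entries, we locate the threshold for approximate recovery at $m=n/(2e)$ when $k\gg\sqrt n$, and at $m=(1+\mu_0^{-2})k\log(n/k)$ when an additional known entry carries a fixed fraction $\mu_0^2$ of the energy. Efficient algorithms succeed above these values, and polynomials of degree $o(k/\sqrt m)$ fail below them. The main tool is a cavity argument that runs by induction on the degree of the estimator.
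\end{abstract}

\section{Introduction}

We consider the problem of recovering $x\in\R^n$ from the equations
\begin{equation}\label{model}
b_i=\sqrt{\frac{\lambda}{n}}\,\langle c_i,x\rangle+\frac{\sqrt{1-\lambda}}{n}\,\langle A_i,xx^\intercal\rangle+\sigma w_i,\qquad i=1,\dots,m,
\end{equation}
where $\lambda\in[0,1]$ and $\sigma\ge0$. The entries of the known vectors $c_i$ and matrices $A_i$, and the unknown noises $w_i$, are independent standard Gaussians. The entries of $x$ are independent copies of a nonconstant variable $X$ with known law $\pi$, where
\[
|X|\le L,\qquad \E X^2=1 .
\]
The main example is the \emph{binary signal} of sparsity $k$, for which $X=\rho^{-1/2}$ with probability $\rho=k/n$ and $X=0$ otherwise. The choice $\lambda=0$ gives the quadratic problem of Cosse~\cite{cosse2}, intermediate values give the model with an external field of~\cite{cosse1}, and $\lambda=1$ is compressed sensing.

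A $k$-sparse vector is determined by $O(k)$ generic quadratic equations, but the known efficient and noise tolerant methods need about $k^2\wedge n$ of them in general~\cite{livoroninski,lee,soltanolkotabi}. A large entry helps~\cite{lee,cailiyou}. With $\mu_0=\|x\|_\infty/\|x\|_2$, Cosse~\cite{cosse2} gives an algorithm that uses $\mu_0^{-2}k\vee\mu_0^{-4}$ equations up to logarithms. Bounds that depend on the whole profile of the signal appear in~\cite{xzw,xwe} for related models. On the side of hardness,~\cite{cosse2} studies the Overlap Gap Property for binary signals when $m=o(k^2)$. For sparse phase retrieval there is a low-degree bound for detection~\cite{arpino} and a reduction in the presence of noise~\cite{lou}. These results concern orders of magnitude, and do not say exactly where the hard regime ends.

Statistical physics predicts that it ends where approximate message passing starts to succeed. See~\cite{krzakala} for linear equations and~\cite{schulke} for equations in a low rank matrix. The optimality of message passing is known among first order methods for regression and low rank estimation~\cite{cmw,montanariwu}. For a rank one matrix in additive Gaussian noise, Montanari and Wein~\cite{montanariwein} proved it among polynomials of constant degree. Sohn and Wein~\cite{sohnwein}, building on~\cite{schrammwein}, reached growing degrees at the threshold where nontrivial estimation of such a matrix becomes possible. We are not aware of an analogue of either result for~\eqref{model}. There the noise may be absent altogether, and inside the hard regime efficient estimators may already have a positive overlap with $x$, whose exact value has to be identified.

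This paper proves the prediction for~\eqref{model} against polynomials whose degree is a power of $n$. We first describe what efficient algorithms achieve. We then state the matching lower bounds, which are the main contribution.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|h\|=(\E|h|^2)^{1/2}$ for a random one. We abbreviate~\eqref{model} as $b=G\Phi(x)+\sigma w$, where the rows of $G$ are $G_i=(c_i,A_i)$ and
\[
\Phi(x)=\Big(\sqrt{\lambda/n}\;x,\ \sqrt{1-\lambda}\;xx^\intercal/n\Big).
\]
Thus $\langle\Phi(x),\Phi(x')\rangle=\xi(\langle x,x'\rangle/n)$ with $\xi(q)=\lambda q+(1-\lambda)q^2$.

\subsection{Efficient recovery and incoherence}

For a standard Gaussian $Z$ independent of $X$, let
\[
\psi(\gamma)=\E\big[\E[X\mid\sqrt\gamma X+Z]^2\big].
\]
This function is continuous, and increases strictly from $(\E X)^2$ towards $1$. Let $m/n\to\alpha\in(0,\infty)$. An estimate with overlap $q$ leaves a residual of variance $1+\sigma^2-\xi(q)$ in each equation. Linearizing around it suggests that each coordinate of $x$ is seen at the signal to noise ratio
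\[
\Gamma(q)=\frac{\alpha\,\xi'(q)}{1+\sigma^2-\xi(q)} .
\]
This leads to the state evolution $q_0=\psi(0)$, $q_{t+1}=\psi(\Gamma(q_t))$. The sequence is nondecreasing, and we call its limit $q_\infty$.

\begin{proposition}\label{propAMP}
Fix $\pi,\lambda,\sigma$ and let $m/n\to\alpha$. Assume that $\lambda>0$ or $\E X\ne0$. For every fixed $t$, a polynomial time algorithm returns $\hat x_t$ with $\E|\hat x_t-x|^2/n\to1-q_t$.
\end{proposition}

For binary signals with $k=o(n)$ and fixed $\lambda$, the relevant number of equations is
\begin{equation}\label{mstar}
m_*=\frac{n}{2e}\quad\text{if }\lambda=0,\qquad\qquad m_*=\frac2\lambda\,k\log\frac nk\quad\text{if }\lambda>0 .
\end{equation}

\begin{proposition}\label{propBinary}
Let $x$ be binary with $k\to\infty$ and $k=o(n)$, let $\sigma=0$, and fix $\lambda$ and $\epsilon>0$. If $\lambda=0$, assume also $k\ge\sqrt n$. When $m\ge(1+\epsilon)m_*$, a polynomial time algorithm finds the support of $x$ with at most $\epsilon k$ errors, with probability $1-o(1)$.
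\end{proposition}

The parameter $\lambda$ measures coherence. Consider purely quadratic noiseless equations in the vector $(\mu_0,\sqrt{1-\mu_0^2}\,x/\sqrt n)$, whose first entry $\mu_0\in(0,1)$ is known. Subtracting the known term and rescaling gives~\eqref{model} with $\lambda=2\mu_0^2/(1+\mu_0^2)$. Then
\[
m_*=(1+\mu_0^{-2})\,k\log(n/k),
\]
which is a sharp form, for these signals, of the term $\mu_0^{-2}k$ in~\cite{cosse2}.

Both propositions are proved in Section~\ref{secAlg} by adapting known methods. The first uses Gaussian conditioning~\cite{bolthausen,bayati} in the orthogonalized form of~\cite{montanariwu}. The second reduces to thresholding, as in~\cite{franzparisi}, and to the algorithm of~\cite{hwx}.

\subsection{Low-degree complexity barriers}

We use the notion of hardness for estimation introduced in~\cite{schrammwein}.

\begin{definition}
Let $\MMSE_{\le D}=\inf_f\E|f(G,b)-x|^2/n$, where the infimum runs over the maps $f$ whose coordinates are polynomials of degree at most $D$ in the entries of $(G,b)$. Define $\MMSE^{(2)}_{\le D}=\inf_F\E|F(G,b)-xx^\intercal|^2/n^2$ in the same way.
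\end{definition}

The second quantity is the meaningful one when the sign of $x$ cannot be identified. Polynomials of logarithmic degree already capture spectral methods, and degree $D$ is commonly taken as a proxy for running time $\exp(D)$, up to logarithms in the exponent. Let
\[
q_*=\inf\{q\in(0,1):\ \psi(\Gamma(q))<q\},\qquad\inf\emptyset=1 .
\]
We call $q_*$ the first stable fixed point. Our main result is the following.

\begin{theorem}\label{thmMain}
Fix a bounded law $\pi$ as above, $\lambda\in[0,1]$ and $\sigma\ge0$, and let $m/n\to\alpha$. For every $\epsilon>0$ there is $c>0$ such that, for all large $n$,
\[
\MMSE_{\le D}\ge1-q_*-\epsilon,\qquad\MMSE^{(2)}_{\le D}\ge1-q_*^2-\epsilon ,
\]
provided that $D\le c\sqrt n$ if $\sigma=0$, and $D\le cn$ if $\sigma>0$.
\end{theorem}

\begin{corollary}\label{corSharp}
In the setting of Proposition~\ref{propAMP}, $q_*=q_\infty$ for all but countably many $\alpha$. If moreover $\sigma=0$, let
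\[
\alpha_*=\sup_{\gamma>0}\ \frac{\gamma\,\big(1-\xi(\psi(\gamma))\big)}{\xi'(\psi(\gamma))}.
\]
For $\alpha>\alpha_*$, any fixed positive mean squared error is achievable in polynomial time. For $\alpha<\alpha_*$, there is $c>0$ such that $\MMSE_{\le c\sqrt n}\ge c$ for all large $n$.
\end{corollary}

When $\sigma=0$ and $\pi$ has finite support, one equation almost surely determines $\Phi(x)$. For binary signals, the whole range $\alpha<\alpha_*$ is therefore a computational gap. The proof is nonasymptotic and also covers sublinear sparsity.

\begin{theorem}\label{thmSparse}
Let $x$ be binary with $k=o(n)$ and $k=o(m)$. Fix $\lambda\in[0,1]$, $\sigma\ge0$ and $\epsilon\in(0,1)$. If
\[
m\le(1-\epsilon)m_*,\qquad D\ge1,\qquad D^2m=o(k^2),
\]
then $\MMSE_{\le D}\to1$.
\end{theorem}

For $\lambda=0$ and $k\le\sqrt n$, this is the square root bottleneck $m\approx k^2$. For $k\gg\sqrt n$, the hard regime ends at $n/(2e)$. The table summarizes the noiseless binary case.

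\begin{center}
\begin{tabular}{llll}
\hline
Equations & Sparsity & Threshold & Degrees excluded below it\\
\hline
$\lambda=0$ & $\sqrt n\ll k\ll n$ & $n/(2e)$ & $o(k/\sqrt m)$\\
$\lambda>0$ & $1\ll k\ll n$ & $(2/\lambda)\,k\log(n/k)$ & $o(k/\sqrt m)$\\
any $\lambda$ & $k=\rho n$, $\rho$ fixed & $\alpha_*n$ & $c\sqrt n$\\
\hline
\end{tabular}
\end{center}

The constant $1/e$ is that of the planted submatrix problem~\cite{hwx,sohnwein}. For $\lambda=1$, the threshold $2k\log(n/k)$ was supported up to constants by the Overlap Gap Property~\cite{gamarnikzadik}, and by a low-degree bound for detection whose constant tends to $2$ as $\log k/\log n\to0$~\cite{franzparisi}. Theorem~\ref{thmSparse} gives the constant $2$ for estimation at every sparsity $k=n^\theta$, $0<\theta<1$.

The lower bounds are unconditional, but they concern polynomials only. Some restriction is unavoidable, since lattice reduction recovers discrete signals from very few equations known to exponential precision~\cite{lll}. The algorithms of Section~\ref{secAlg} run in polynomial time, and we do not show that they can be written as low-degree polynomials. We also do not treat the rank one sensing matrices of phase retrieval.

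Theorems~\ref{thmMain} and~\ref{thmSparse} are proved in Section~\ref{secHard}. Suppose that estimators of lower degree have overlap at most $q$. Gaussian integration by parts then shows that polynomials cannot vary faster in $b$ than if the equations carried a noise of variance $1+\sigma^2-\xi(q)$, even when $\sigma=0$. Next we remove one coordinate, as in the cavity method~\cite{mpv}, and find that a polynomial learns no more about it than a scalar Gaussian channel of strength $\Gamma(q)$ would reveal. The overlap at the next degree is thus about $\psi(\Gamma(q))$ at most. If this is smaller than $q$, the slack absorbs the errors of each step, so they do not accumulate.

\section{Proof of Propositions~\ref{propAMP} and~\ref{propBinary}}\label{secAlg}

\subsection{The iteration}

Under the assumptions of Proposition~\ref{propAMP} we have $\Gamma(q_0)>0$, so $0\le q_0<q_1<\dots<1$. Set $q_{-1}=0$, $1/\Delta_{-1}=0$ and, for $t,s\ge0$,
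\begin{gather*}
\Delta_t=1+\sigma^2-\xi(q_t),\qquad\kappa_t=(1/\Delta_t-1/\Delta_{t-1})^{1/2},\\
a_t=\kappa_t\sqrt{\alpha\lambda},\qquad a_{ts}=\kappa_t\sqrt{2\alpha(1-\lambda)(q_s-q_{s-1})}.
\end{gather*}
Then $\sum_{\ell\le t}a_\ell^2+\sum_{\ell,s\le t}a_{\ell s}^2=\Gamma(q_t)$.

Start from $\hat x_{-1}=0$ and $\hat x_0=(\E X)\mathbf 1$. Given $\hat x_0,\dots,\hat x_t$, apply the Gram--Schmidt process to the residuals $b-G\Phi(\hat x_s)$ to get $u_0,\dots,u_t$. Apply it to the estimates $\hat x_s$ to get $v_0,\dots,v_t$, with $v_0=0$ if $\E X=0$. Define
\[
Y_t=G^\intercal u_t+\frac{\sqrt m}{\kappa_t}\Big(\frac{\Phi(\hat x_t)}{\Delta_t}-\frac{\Phi(\hat x_{t-1})}{\Delta_{t-1}}\Big).
\]
Write $Y_t=(r_t,Y_t')\in\R^n\times\R^{n\times n}$ and $S_t=(Y_t'+Y_t'^\intercal)/\sqrt2$. With $\Pi_s$ the projector onto the orthogonal complement of $v_0,\dots,v_{s-1}$, put
\[
r_{\ell s}=\Pi_sS_\ell v_s+a_{\ell s}\hat x_{s-1}.
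\]
The estimate $\hat x_{t+1}$ is obtained by applying $y\mapsto\E[X\mid\Gamma(q_t)X+\sqrt{\Gamma(q_t)}Z=y]$ to each coordinate of $\sum_{\ell\le t}a_\ell r_\ell+\sum_{\ell,s\le t}a_{\ell s}r_{\ell s}$. This function is bounded by $L$ and is $L^2$-Lipschitz.

\subsection{Convergence}

Write $U\approx U'$ if $|U-U'|/\sqrt n\to0$ in probability. Since the estimates are bounded, it suffices to show that, in probability,
\begin{equation}\label{overlaps}
\langle\hat x_s,\hat x_t\rangle/n\to q_{s\wedge t},\qquad\langle\hat x_t,x\rangle/n\to q_t .
\end{equation}

Consider first the ideal iteration in which $Y_t$ is replaced by $\sqrt m\,\kappa_t\Phi(x)+g_t$, where the $g_t$ are independent standard Gaussian vectors, independent of $x$. Then $r_\ell\approx a_\ell x+\omega_\ell$, where $\omega_\ell$ is the first block of $g_\ell$. Also $S_\ell=\kappa_\ell\sqrt{2m(1-\lambda)}\,xx^\intercal/n+W_\ell$, where $W_\ell$ is a GOE matrix with unit variance off the diagonal.

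Assume~\eqref{overlaps} up to time $t$. For $s\le t$ it gives $\langle x,v_s\rangle/\sqrt n\to\sqrt{q_s-q_{s-1}}$ and $\Pi_sx\approx x-\hat x_{s-1}$. Reveal the products $W_\ell v_s$ as they are needed, in increasing order of $s$, ignoring $v_0$ if it is zero. Given the past, $\Pi_sW_\ell v_s$ is centered Gaussian with covariance $\Pi_s+v_sv_s^\intercal$. Hence $r_{\ell s}\approx a_{\ell s}x+\omega_{\ell s}$, where all the $\omega$'s are independent standard Gaussian vectors, independent of $x$. Up to $\approx$, the vector $\hat x_{t+1}$ is thus the conditional mean of $x$ given the observations $a_\ell x+\omega_\ell$ and $a_{\ell s}x+\omega_{\ell s}$ with $\ell,s\le t$. These conditional means form a martingale with i.i.d.\ coordinates, and the law of large numbers gives~\eqref{overlaps} at time $t+1$.

We now couple the true iteration with the ideal one. Let $\tilde G=[G,w]$ and $h_t=(\Phi(x)-\Phi(\hat x_t),\sigma)$, so that the residuals are $\tilde Gh_t$. Let $e_0,e_1,\dots$ be the Gram--Schmidt vectors of $h_0,h_1,\dots$. Then $\tilde Ge_s$ lies in the span of $u_0,\dots,u_s$. Condition on $x$ and on $\tilde Ge_s,\tilde G^\intercal u_s$ for $s<t$. This determines $e_t$, and the block of $\tilde G$ orthogonal to these $u_s$ and $e_s$ is still standard Gaussian. Therefore
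\begin{equation}\label{conditioning}
\tilde G^\intercal u_t=\chi_{m-t}\,e_t+\Big(I-\sum_{s\le t}e_se_s^\intercal\Big)\tilde g_t ,
\end{equation}
where the chi variable $\chi_{m-t}$ and the standard Gaussian vector $\tilde g_t$ are independent of each other and of the past. We take for $g_t$ the vector $\tilde g_t$ without its last coordinate.

Suppose that the true and ideal estimates agree up to $\approx$ until time $t$. By~\eqref{overlaps}, $\langle h_s,h_{s'}\rangle\to\Delta_{s\vee s'}$ for $s,s'\le t$. The limiting Gram matrix is nonsingular, and $e_t-\kappa_t^{-1}(h_t/\Delta_t-h_{t-1}/\Delta_{t-1})\to0$. Substituting in~\eqref{conditioning} gives $Y_t\approx\sqrt m\,\kappa_t\Phi(x)+g_t$. The matrices $S_\ell$ have operator norm $O(\sqrt n)$ in probability, and the final nonlinearity is Lipschitz. So the two iterations also agree at time $t+1$, which proves Proposition~\ref{propAMP}.\qed

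\subsection{Binary signals}

Use the first $m_1=\lceil(1+\epsilon/2)m_*\rceil$ equations to form $Y=G^\intercal b/|b|$. As in~\eqref{conditioning}, $Y=\chi_{m_1}e_0+(I-e_0e_0^\intercal)g$ with $e_0=\Phi(x)/|\Phi(x)|$. The density of $\chi_{m_1}$ is uniformly bounded and $1$-strongly log-concave, with mode $\sqrt{m_1-1}$. It is therefore at most a constant times the density of $\mathcal N(\sqrt{m_1-1},1)$. To prove that a failure probability vanishes, we may thus assume that $Y=\sqrt{m_1-1}\,e_0+g$. The support $\Sigma$ of $x$ has size $(1+o(1))k$ with high probability.

Let $\lambda>0$. In the first block of $Y$, the coordinates in $\Sigma$ have mean $(1+o(1))\sqrt{(2+\epsilon)\log(n/k)}$ and the others have mean zero. Thresholding at $\sqrt{(2+\epsilon/2)\log(n/k)}$ makes $o(k)$ errors of each kind in expectation.

Let $\lambda=0$. Symmetrizing the second block of $Y$ gives $\nu\mathbf 1_\Sigma\mathbf 1_\Sigma^\intercal+W$, where $W$ is GOE and $\nu=\sqrt{2m_1}/|\Sigma|$. For $j\in\Sigma$, delete row and column $j$ and overwrite the diagonal with the deleted row. The result is an instance of Proposition~\ref{propHWX}, because $\nu^2|\Sigma|^2/n\to(1+\epsilon/2)/e$. Trying every $j$ and every value of $|\Sigma|$ gives at most $n^2$ candidate supports. One of them differs from $\Sigma$ by an arbitrarily small fixed multiple of $k$.

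Choose the candidate $\Sigma'$ with the smallest residual on the remaining $\Omega(n)$ equations. By chi-squared concentration and a union bound, the mean squared residual of each candidate is $(1+o(1))(|\Sigma'|^2+|\Sigma|^2-2|\Sigma'\cap\Sigma|^2)/k^2$. This is small if and only if $|\Sigma'\triangle\Sigma|/k$ is small, which proves Proposition~\ref{propBinary}.\qed

\section{Low-degree hardness}\label{secHard}

Both theorems follow from one nonasymptotic statement.

\begin{proposition}\label{master}
Let $M=3D+2$, $q\in(0,1)$ and $K\ge L$. Put
\[
\Delta=1+\sigma^2-\xi(q)-8L\sqrt{M/n},\qquad\gamma=\frac{(m+M)\,\xi'(q)}{n\Delta}+\frac1{K^2},
\]
and assume that $\Delta>0$ and $8L\sqrt{M/n}\le1$. Define $\vartheta$ in either of the following ways.
\begin{itemize}
\item[(a)] Assume that $\displaystyle\delta:=\frac{10LM}{\Delta\wedge1}\Big(\frac1{\sqrt n}+\frac{K\sqrt{m+M}}n\Big)<1$, and let
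\[
\vartheta=\frac{\sqrt{\psi(\gamma)}+\delta\,\big(1\wedge e^{2\gamma L^2}\E|X|\big)}{1-\delta}.
\]
\item[(b)] Assume that $\sigma>0$, take $\tau\in(0,1)$, and let $\vartheta=(1+\delta')\sqrt{\psi(\gamma/\tau)}+\delta'$, where
\[
\delta'=\sum_{p\ge1}\frac1{\sqrt{p!}}\Big(\frac{3\eta}{\sqrt{\tau\log(1/\tau)}}\Big)^p,\qquad\eta=\frac{3LK\sqrt{M(m+M+n)}}{(\sigma\wedge1)^2\,n}.
\]
\end{itemize}
If
\begin{equation}\label{barrier}
\vartheta+3K\sqrt{M/n}\le\sqrt q ,
\end{equation}
then all vector valued and matrix valued polynomials $f,F$ of degree at most $D$ in $(G,b)$ satisfy
\[
\E\langle f,x\rangle^2\le qn\,\E|f|^2,\qquad\E\langle F,xx^\intercal\rangle^2\le q^2n^2\,\E|F|^2 .
\]
\end{proposition}

The conclusion gives $\E|f-x|^2\ge n-2\sqrt{qn}\,\|f\|+\|f\|^2\ge n(1-q)$, that is, $\MMSE_{\le D}\ge1-q$. Since $\E|x|^4\ge n^2$, it gives $\MMSE^{(2)}_{\le D}\ge1-q^2$ in the same way.

\begin{proof}[Proof of Theorem~\ref{thmMain}]
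We may assume $q_*<1$. Choose $q\in(0,1)$ with $q\le q_*+\epsilon/2$ and $\psi(\Gamma(q))<q$. Choose constants $K\ge L$ and $\tau<1$ with $\psi((\Gamma(q)+K^{-2})/\tau)<q$. Now let $n\to\infty$ and then $c\to0$. In both cases $M/n\to0$ and $\gamma\to\Gamma(q)+K^{-2}$. If $D\le c\sqrt n$, then $\delta\to0$. If $\sigma>0$ and $D\le cn$, then $\delta'\to0$. Hence~\eqref{barrier} holds for a small enough $c$ and all large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corSharp}]
If $\psi(\Gamma(q))<q$, then $q_t<q$ for all $t$ by induction. So $q_\infty\le q_*$. If $q_\infty(\alpha)<1$, it is a positive fixed point, and strict monotonicity of $\psi$ gives $q_*(\alpha')\le q_\infty(\alpha)$ for all $\alpha'<\alpha$. Thus $q_*=q_\infty$ at every continuity point of the nondecreasing function $\alpha\mapsto q_*(\alpha)$.

Let $\sigma=0$. If $q_\infty<1$, then taking $\gamma=\Gamma(q_\infty)$ in the supremum shows that $\alpha\le\alpha_*$. If $\alpha<\alpha_*$, some $\gamma>0$ has $\Gamma(\psi(\gamma))<\gamma$, so $q_*\le\psi(\gamma)<1$. Apply Proposition~\ref{propAMP} and Theorem~\ref{thmMain}.
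\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmSparse}]
Here $L=\rho^{-1/2}$ and $\E|X|=\sqrt\rho$. Bayes' formula gives
\begin{equation}\label{psiBinary}
\psi(\rho g)=\E\,\frac{\rho\Lambda}{1-\rho+\rho\Lambda}\le\frac{\rho e^g}{1-\rho},\qquad\log\Lambda\sim\mathcal N(g/2,g).
\end{equation}
We use case (a) with $K$ a constant multiple of $L$ and $q$ bounded away from $1$. The assumptions give $M=o(k/\sqrt m)=o(\sqrt k)$. Hence $K\sqrt{M/n}=O(\sqrt{M/k})\to0$ and $\delta=O(M\sqrt m/k)\to0$.

Let $\lambda=0$. Take $q=(1-\epsilon)k/(2m)$ and $K^2=2/(\epsilon\rho)$. Then $q\to0$ and $q\ge e\rho$. Also $\gamma/\rho\le1-\epsilon/2+o(1)$, so~\eqref{psiBinary} gives $\psi(\gamma)\le(e^{-\epsilon/2}+o(1))\,q$. The term $\delta e^{2\gamma L^2}\E|X|$ is $o(\sqrt\rho)$. The term $K\sqrt{M/n}$ is $o(\sqrt q)$, because $Mm=o(k^2)$. So~\eqref{barrier} holds for large $n$.

Let $\lambda>0$. Take $K=L$ and any constant $q>0$ small enough that $\xi'(q)/(1-\xi(q))\le(1+\epsilon/2)\lambda$. For large $n$ we have $\gamma/\rho\le(2-\epsilon/2)\log(1/\rho)$. Then $\rho\Lambda\to0$ in probability in~\eqref{psiBinary}, so $\psi(\gamma)\to0$. Thus $\vartheta\to0$ and~\eqref{barrier} holds. Since $q$ is arbitrarily small, the result follows.
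\end{proof}

The rest of this section proves Proposition~\ref{master}.

\subsection{The induction on the degree}\label{secInd}

The induction produces contractions of polynomials with $x$, and these are not functions of the data. We therefore let polynomials depend also on a very noisy copy $x+K\zeta$ of the signal. Adding weak side information is a common device in the study of Bayes risks (see e.g.~\cite{lelarge}). We take $\zeta\in\mathbb C^n$ to be an independent standard \emph{complex} Gaussian vector, with $\E|\zeta_j|^2=1$. The pairing $\langle\cdot,\cdot\rangle$ remains bilinear, and $(\cdot,\cdot)$ denotes the inner product of $L^2$.

A \emph{random polynomial} is a polynomial in the independent variables $(x,\zeta,G,w)$ that does not involve $\bar\zeta$. In its degree, each $w_i$ is counted three times.

Let $\cP_d$ be the space of polynomials $f(z,G,y)$ of weight at most $d$, where the variables $z_j$ have weight $1$ and the entries of $G$ and $y$ have weight $3$. For $I\subset[n]$, \emph{system $I$} is the model~\eqref{model} with $x_j$ set to zero for $j\in I$. In system $I$ we write
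\[
[f]=f\big(x+K\zeta,\ G,\ G\Phi(x)+\sigma w\big),\qquad\|f\|_I=\|[f]\| .
\]
If $f\in\cP_d$, then $[f]$ is a random polynomial of degree at most $d$. Polynomials may be vector or tensor valued. Each norm bound for a linear operation extends to polynomials with further indices, by summing squares over those indices.

We prove the following statement for all $d\le M-1$.

\begin{quote}
$\mathsf H(d)$: in every system $I$ with $|I|\le M-1-d$, every $\mathbb C^n$-valued $f\in\cP_d$ satisfies $\|\langle x,[f]\rangle\|\le(\sqrt{qn}-K\sqrt M)\,\|f\|_I$.
\end{quote}

It is trivial for $d<0$. By Lemma~\ref{lemGauss}(ii), $\mathsf H(d)$ implies, for the same $I$ and $f$,
\begin{equation}\label{zcontr}
\|\langle z,f\rangle\|_I\le\sqrt{qn}\,\|f\|_I .
\end{equation}
For a matrix valued $F\in\cP_{d-1}$ we have $\langle xx^\intercal,[F]\rangle=\langle x,[Fz]\rangle-K\langle\zeta,[F]^\intercal x\rangle$. Since $Fz\in\cP_d$, the statement $\mathsf H(d)$ also implies
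\begin{equation}\label{xxcontr}
\|\langle xx^\intercal,[F]\rangle\|\le(\sqrt{qn}-K\sqrt M)\sqrt{qn}\,\|F\|_I+K\sqrt M\sqrt{qn}\,\|F\|_I=qn\,\|F\|_I .
\end{equation}
Polynomials of degree $D$ in the data have weight at most $M-2$. So Proposition~\ref{master} follows from $\mathsf H(M-1)$ with $I=\emptyset$.

Fix $0\le d\le M-1$, assume $\mathsf H(d-1)$, and fix $I$ with $|I|\le M-1-d$. For $j\notin I$, let $B^{(j)}$ be the $m\times2n$ block of $G$ made of the entries $c_i[j]$ and of the $j$th row and column of each $A_i$. Let $\E_j$ integrate over $(x_j,\zeta_j,B^{(j)})$. We will show that, in system $I$,
\begin{equation}\label{onecoord}
\|\E_j(x_j[f])\|\le\vartheta\,\|f\|_I\qquad\text{for every scalar }f\in\cP_d .
\end{equation}

This implies $\mathsf H(d)$. Indeed, let $f\in\cP_d$ be vector valued. Then $\phi=\langle x,[f]\rangle$ has degree at most $M$, and
\[
\|\phi\|^2=\sum_{j\notin I}\big(\phi,\E_j(x_j[f_j])\big)+\sum_{j\notin I}\big(\phi-\E_j\phi,\ x_j[f_j]\big).
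\]
By~\eqref{onecoord}, Lemma~\ref{lemInfl}(i) and the Cauchy--Schwarz inequality, the right side is at most $(\vartheta\sqrt n+L\sqrt{2M})\|\phi\|\,\|f\|_I$. Condition~\eqref{barrier} and $K\ge L$ give $\vartheta\sqrt n+L\sqrt{2M}\le\sqrt{qn}-K\sqrt M$.

It remains to prove~\eqref{onecoord}. Fix $j\notin I$, and put $J=I\cup\{j\}$ and $B=B^{(j)}$. From now on, evaluations and norms without a subscript refer to system $J$, in which $\mathsf H(d-1)$ applies.

\subsection{Derivatives with respect to the measurements}

We claim that, for scalar $f\in\cP_d$ and $\mathbb C^m$-valued $h\in\cP_d$,
\begin{equation}\label{rowbounds}
\|\nabla_yf\|^2\le\frac M\Delta\,\|f\|^2,\qquad\|\dv_yh\|^2\le\frac{m+M}\Delta\,\|h\|^2 .
\end{equation}

Let $V=(V_1,V_2)\in\cP_{d-2}$ take values in $\mathbb C^n\times\mathbb C^{n\times n}$. By $\mathsf H(d-1)$ and its consequence~\eqref{xxcontr},
\[
\|\langle\Phi(x),[V]\rangle\|\le\sqrt{\lambda q}\,\|V_1\|+\sqrt{1-\lambda}\,q\,\|V_2\|\le\sqrt{\xi(q)}\,\|V\| .
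\]
Let $a\in\cP_{d-2}$ be scalar. By convexity, $|\Phi(x)|^2=\xi(|x|^2/n)\ge1+\xi'(1)(|x|^2/n-1)$, and $\xi'(1)\le2$. Lemma~\ref{lemInfl}(ii) then gives $\|[a]\Phi(x)\|^2\ge(1-8L\sqrt{M/n})\|a\|^2$. Consequently
\begin{align}
\big\|[V]+[a]\Phi(x)\big\|^2+\sigma^2\|a\|^2
&\ge\|V\|^2-2\sqrt{\xi(q)}\,\|V\|\,\|a\|+\big(\Delta+\xi(q)\big)\|a\|^2\notag\\
&\ge\Delta\|a\|^2 .\label{nocancel}
\end{align}

Let $\nabla_i$ be the gradient in the Gaussian variables $(G_i,w_i)$. By the chain rule,
\[
\nabla_i[f]=\Big([\nabla_{G_i}f]+[\partial_{y_i}f]\,\Phi(x),\ \ \sigma[\partial_{y_i}f]\Big),
\]
and the derivatives of $f$ have weight at most $d-3$. By~\eqref{nocancel}, $\|\nabla_i[f]\|^2\ge\Delta\|\partial_{y_i}f\|^2$. Summing over $i$ and using Lemma~\ref{lemGauss}(i) gives the first bound in~\eqref{rowbounds}. For the second, apply~\eqref{nocancel} with $V=\sum_i\nabla_{G_i}h_i$ and $a=\dv_yh$. This gives $\|\sum_i\nabla_i[h_i]\|^2\ge\Delta\|\dv_yh\|^2$, and Lemma~\ref{lemGauss}(iii) concludes.

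\subsection{Removing one coordinate}

Let $z'$ be $z$ without its $j$th coordinate. Giving $x_j$ the value $t$ changes the measurements of system $J$ by $Bv$, where
\[
v=t\,s(x)+\frac{t^2\sqrt{1-\lambda}}n\,(0,0,0,1),\qquad s(z)=\Big(\sqrt{\frac\lambda n},\ \frac{\sqrt{1-\lambda}}nz',\ \frac{\sqrt{1-\lambda}}nz',\ 0\Big).
\]
Write $B_i$ for the $i$th row of $B$, and define the operators
\[
R=\sum_{i=1}^m\partial_{y_i}\nabla_{B_i},\qquad\cL=\partial_{z_j}+\langle s(z),R\rangle,\qquad\Lap_y=\dv_y\nabla_y .
\]
They commute with each other and strictly lower the weight.

In system $J$, the variables $B$ and $z_j=K\zeta_j$ are independent of all the other arguments of a polynomial. Expand $h\in\cP_d$ in Hermite polynomials of $B$ and powers of $z_j$. Let $h^{\langle\ell\rangle}\in\cP_d$ collect the terms of total order $\ell$, which we call \emph{level} $\ell$. Different levels are orthogonal. Levels of random polynomials are defined in the same way from $(B,\zeta_j)$, and level $0$ is the expectation over these variables.

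The operator $\cL$ lowers the level by one. By~\eqref{zcontr}, contraction with $s(z)$ has squared norm at most $(\lambda+2(1-\lambda)q)/n=\xi'(q)/n$ on $\cP_{d-1}$. By~\eqref{rowbounds}, $\|Rh\|^2\le(m+M)\|\nabla_Bh\|^2/\Delta$. Finally $[\partial_{z_j}h]=K^{-1}\partial_{\zeta_j}[h]$. So for $h\in\cP_d$ of level $\ell$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{ladder}
\|\cL h\|^2\le\gamma\big(\|\nabla_Bh\|^2+\|\partial_{\zeta_j}[h]\|^2\big)=\gamma\ell\,\|h\|^2 .
\end{equation}
This is the bound obeyed by the shift generator of a scalar Gaussian channel of strength $\gamma$.

Let $f\in\cP_d$ be scalar. Define $f_t=e^{t\cL}f\in\cP_d$ and $u(t)=[f_t^{\langle0\rangle}]$. All exponentials of operators in this proof are finite sums. The function $u$ is a polynomial in $t$ with values in $L^2$, and $u^{(\ell)}(t)=[\cL^\ell f_t^{\langle\ell\rangle}]$. Iterating~\eqref{ladder} gives
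\begin{equation}\label{fock}
\frac{\|u^{(\ell)}(t)\|^2}{\gamma^\ell\,\ell!}\le\|f_t^{\langle\ell\rangle}\|^2 .
\end{equation}

We next compare $f_t$ with the true effect of the coordinate. For $|t|\le L$ let
\[
\varphi_t=f\big(x+K\zeta+te_j,\ G,\ G\Phi(x)+\sigma w+Bv\big),
\]
where $e_j$ is the $j$th basis vector. This is the evaluation of $f$ in system $I$ given $x_j=t$. So $\int\|\varphi_t\|^2d\pi(t)=\|f\|_I^2$, and the random variable to be bounded in~\eqref{onecoord} equals
\begin{equation}\label{split}
\int t\,\varphi_t^{\langle0\rangle}d\pi(t)=\int t\,u(t)\,d\pi(t)+\int t\,\big(\varphi_t^{\langle0\rangle}-u(t)\big)\,d\pi(t).
\end{equation}

Treat $v$ as a parameter, and let $\partial^*_{ia}=B_{ia}-\partial_{B_{ia}}$. The shift $y\mapsto y+Bv$ is the exponential of $\langle Bv,\nabla_y\rangle=P+\langle v,R\rangle$, where
\[
P=\sum_{i,a}v_a\,\partial_{y_i}\partial^*_{ia}.
\]
The commutator of $\langle v,R\rangle$ with $P$ is $|v|^2\Lap_y$, which commutes with both. By the Baker--Campbell--Hausdorff formula, the shift equals $e^Pe^{|v|^2\Lap_y/2}e^{\langle v,R\rangle}$. Composing with $e^{t\partial_{z_j}}$ yields the exact identity
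\begin{equation}\label{normal}
\varphi_t=[e^Pe^Se^Tf_t],\qquad S=\tfrac12|v|^2\Lap_y,\qquad T=\langle v-t\,s(z),R\rangle .
\end{equation}
On evaluation, $v-t\,s(z)$ becomes $\theta=\frac{\sqrt{1-\lambda}}n(0,-tK\zeta',-tK\zeta',t^2)$. Neither $v$ nor $\theta$ depends on $(B,\zeta_j,w)$.

For random polynomials $h$ of degree at most $M$, $M-2$ and $M-1$ respectively, we have
\begin{equation}\label{mult}
\|v\otimes h\|\le\frac{2L}{\sqrt n}\|h\|,\qquad\big\||v|^2h\big\|\le\frac{4L^2}n\|h\|,\qquad\|\langle\theta,h\rangle\|\le\frac{3LK\sqrt M}n\|h\| .
\end{equation}
The first bound follows from $|v|^2\le\frac{L^2}n\big(\lambda+2(1-\lambda)|x|^2/n\big)+\frac{L^4}{n^2}$, from $L^2\le n$, and from Lemma~\ref{lemInfl}(ii), which gives $\E|x|^2|h|^2\le\frac32n\|h\|^2$. The second follows from the first, since $\||v|^2h\|^2=(v\otimes h,\,v\otimes|v|^2h)$. The third follows from Lemma~\ref{lemGauss}(ii) and $K\ge L$.

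\subsection{Conclusion in case (a)}

Expand the exponentials in~\eqref{normal}. The term $[P^{p_1}S^{p_2}T^{p_3}f_t]$ is obtained from the tensor valued polynomial $\nabla_y^{p_1}\Lap_y^{p_2}R^{p_3}f_t$ in three steps. We contract $p_3$ of its indices with $\theta$, multiply by $(|v|^2/2)^{p_2}$, and apply $p_1$ times the map $U\mapsto\sum_{i,a}\partial^*_{ia}(v_aU_i)$. The derivatives lower the weight by $3p_1+6p_2+6p_3$ and the three steps add at most $2p_1+2p_2+p_3$. All intermediate degrees are therefore at most $d$.

Put $\Delta_1=\Delta\wedge1$ and $\beta=\sqrt{M(m+M)}/\Delta_1$. By~\eqref{rowbounds} and Lemma~\ref{lemGauss}(i), on $\cP_d$ the operator $\nabla_y$ has norm at most $\sqrt M/\Delta_1$, and $\Lap_y$ and $R$ have norm at most $\beta$. With~\eqref{mult} and Lemma~\ref{lemGauss}(i), the term has norm at most $\epsilon_1^{p_1}\epsilon_2^{p_2}\epsilon_3^{p_3}\|f_t\|$, where
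\[
\epsilon_1=\frac{2LM}{\Delta_1\sqrt n},\qquad\epsilon_2=\frac{2L^2\beta}n,\qquad\epsilon_3=\frac{3LK\sqrt M\,\beta}n .
\]
These sum to at most $\delta/2$, and $e^{\delta/2}-1\le\delta$. Hence
\begin{equation}\label{compare}
\|\varphi_t-[f_t]\|\le\delta\|f_t\|,\qquad\text{so that}\qquad N:=\Big(\int\|f_t\|^2d\pi(t)\Big)^{1/2}\le\frac{\|f\|_I}{1-\delta}.
\end{equation}
By~\eqref{fock} and Lemma~\ref{lemScalar}, the first term in~\eqref{split} has norm at most $\sqrt{\psi(\gamma)}\,N$. By~\eqref{compare} and $\E X^2=1$, the second has norm at most $\delta N$.

Sparse signals require another bound on the second term. For $h\in\cP_d$ and real $r$, \eqref{ladder} gives
\[
\|(e^{r\cL}h)^{\langle0\rangle}\|\le\sum_\ell\frac{|r|^\ell\gamma^{\ell/2}}{\sqrt{\ell!}}\,\|h^{\langle\ell\rangle}\|\le e^{\gamma r^2/2}\|h\| .
\]
Choose $t'\in[-L,L]$ with $\|f_{t'}\|\le N$. The terms with $p_1\ge1$ have no component of level $0$. For the others, write $\Lap_y^{p_2}R^{p_3}f_t=e^{(t-t')\cL}\Lap_y^{p_2}R^{p_3}f_{t'}$. Taking level $0$ commutes with multiplication by $\theta$ and $|v|^2$. So the level $0$ component of the term has norm at most $e^{2\gamma L^2}\epsilon_2^{p_2}\epsilon_3^{p_3}N$. Summing over $(p_2,p_3)\ne(0,0)$ with the coefficients $1/(p_2!\,p_3!)$ gives $\|\varphi_t^{\langle0\rangle}-u(t)\|\le\delta e^{2\gamma L^2}N$. The second term in~\eqref{split} thus also has norm at most $\delta e^{2\gamma L^2}\E|X|\,N$. This proves~\eqref{onecoord} in case (a).

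\subsection{Conclusion in case (b)}

When $\sigma>0$ we have $[\partial_{y_i}h]=\sigma^{-1}\partial_{w_i}[h]$. Replacing $\partial_{y_i}$ by $\sigma^{-1}\partial_{w_i}$ turns $P,S,T$ into nilpotent operators on the space of \emph{all} random polynomials of degree at most $M-1$. They preserve this space because $w_i$ is counted three times. We can therefore invert~\eqref{normal}:
\[
[f_t]=e^{-T}e^{-S}e^{-P}\varphi_t .
\]
On this space, Lemma~\ref{lemGauss} bounds $\nabla_y$ by $\sqrt M/\sigma$ and $\dv_y$ by $\sqrt{m+M}/\sigma$, and both preserve the level. Combine this with~\eqref{mult} and Lemma~\ref{lemGauss}(i). On level $\ell$, the operator $P$ raises the level by one and has norm at most $\eta\sqrt{\ell+1}$. The operator $S$ preserves the level and has norm at most $\eta$. The operator $T$ lowers the level by one and has norm at most $\eta\sqrt\ell$.

A product of $p\ge1$ of these operators shifts all levels by the same amount. Its part that ends at level $\ell$ has norm at most $\eta^p(\ell+p)^{p/2}$. Let $\|h\|_{(\tau)}^2=\sum_\ell\tau^\ell\|h^{\langle\ell\rangle}\|^2$. We have $\tau^\ell(\ell+p)^p\le p!/(\tau\log(1/\tau))^p$ for all $\ell$, and the absolute values of the coefficients of the products of length $p$ sum to $3^p/p!$. It follows that
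\[
\big\|[f_t]-\varphi_t\big\|_{(\tau)}\le\delta'\|\varphi_t\| .
\]
In particular, the second term in~\eqref{split} has norm at most $\delta'\|f\|_I$. Moreover, by~\eqref{fock},
\[
\sum_\ell\frac{\|u^{(\ell)}(t)\|^2}{(\gamma/\tau)^\ell\,\ell!}\le\big\|[f_t]\big\|_{(\tau)}^2\le(1+\delta')^2\|\varphi_t\|^2 .
\]
By Lemma~\ref{lemScalar}, the first term in~\eqref{split} has norm at most $(1+\delta')\sqrt{\psi(\gamma/\tau)}\,\|f\|_I$. This proves~\eqref{onecoord} in case (b), and completes the proof of Proposition~\ref{master}.\qed

\section{Auxiliary results}

The first lemma collects standard facts of Gaussian calculus. Random polynomials and systems are as defined in Section~\ref{secInd}.

\begin{lemma}\label{lemGauss}
Let $h$ and $U=(U_a)$ be random polynomials.
\begin{itemize}
\item[(i)] Let $\omega$ be a set of the real Gaussian variables and $\partial_a^*=\omega_a-\partial_{\omega_a}$. If $h$ has ordinary degree at most $r$ in $\omega$, then $\|\nabla_\omega h\|^2\le r\|h\|^2$. Also $\|\sum_a\partial_a^*U_a\|^2\le\|U\|^2+\|\nabla_\omega U\|^2$.
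\item[(ii)] If $U$ has degree at most $M-1$, then $\|\langle\zeta,U\rangle\|^2\le M\|U\|^2$.
\item[(iii)] Let $\nabla_1,\dots,\nabla_m$ be the gradients in $m$ disjoint blocks of real Gaussian variables, all of the same size. If $h=(h_1,\dots,h_m)$ has degree at most $M$, then $\|\sum_i\nabla_ih_i\|^2\le(m+M)\|h\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The first claim follows by expanding in Hermite polynomials. The operator $\partial_a^*$ is the adjoint of $\partial_a=\partial_{\omega_a}$, and $\partial_a\partial_{a'}^*-\partial_{a'}^*\partial_a=\mathbf 1_{a=a'}$. Hence
\[
\Big\|\sum_a\partial_a^*U_a\Big\|^2=\|U\|^2+\sum_{a,a'}(\partial_{a'}U_a,\partial_aU_{a'})\le\|U\|^2+\|\nabla_\omega U\|^2 .
\]
On polynomials in $\zeta$, the monomials are orthogonal and multiplication by $\zeta_a$ is the adjoint of $\partial_{\zeta_a}$. The same computation gives (ii). For (iii), let $U=\sum_i\nabla_ih_i$. Then $\|U\|^2=\sum_i(h_i,\nabla_i^*U)$, while (i) gives $\sum_i\|\nabla_i^*U\|^2\le\sum_i(\|U\|^2+\|\nabla_iU\|^2)\le(m+M)\|U\|^2$. Apply the Cauchy--Schwarz inequality.
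\end{proof}

\begin{lemma}\label{lemInfl}
Let $h$ be a random polynomial of degree at most $M$ in a system $I$ with $|I|\le M$, and assume $L^2M\le n$. Then
\begin{itemize}
\item[(i)] $\sum_{j\notin I}\|h-\E_jh\|^2\le2M\|h\|^2$;
\item[(ii)] $\big|\E\,(|x|^2/n-1)|h|^2\big|\le4L\sqrt{M/n}\,\|h\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
In the orthogonal Efron--Stein decomposition of $h$, each component depends on at most $M$ of the independent scalar variables. Each variable is integrated by at most two of the $\E_j$. This gives (i).

For (ii), let $h_j$ be $h$ minus its expectation over $x_j$ alone. The same argument gives $\sum_j\|h_j\|^2\le M\|h\|^2$. For $j\notin I$, the variable $x_j^2-1$ is centered, has $L^2$ norm at most $L$, is bounded by $L^2$, and is independent of $h-h_j$. So
\[
\big|\E(x_j^2-1)|h|^2\big|\le2L\|h\|\,\|h_j\|+L^2\|h_j\|^2 .
\]
Summing over $j$ gives $|\E(|x|^2-n)|h|^2|\le(2L\sqrt{nM}+L^2M+|I|)\|h\|^2\le4L\sqrt{nM}\,\|h\|^2$.
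\end{proof}

\begin{lemma}\label{lemScalar}
For $\gamma>0$ and every polynomial $u$ with coefficients in a Hilbert space,
\[
\Big\|\int t\,u(t)\,d\pi(t)\Big\|^2\le\psi(\gamma)\int\sum_{\ell\ge0}\frac{\|u^{(\ell)}(t)\|^2}{\gamma^\ell\,\ell!}\,d\pi(t).
\]
\end{lemma}

\begin{proof}
Let $U=e^{-\partial^2/(2\gamma)}u$, so that $\E U(t+Z/\sqrt\gamma)=u(t)$. By the Hermite expansion in $Z$, the sum on the right equals $\E\|U(t+Z/\sqrt\gamma)\|^2$. With $Y=X+Z/\sqrt\gamma$, the integral on the left is $\E[XU(Y)]=\E[\E[X\mid Y]\,U(Y)]$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}[Hajek, Wu and Xu~\cite{hwx}]\label{propHWX}
Suppose one observes $\nu\mathbf 1_\Sigma\mathbf 1_\Sigma^\intercal+W$, where $W$ is a symmetric $n\times n$ matrix with independent standard Gaussian entries on and above the diagonal. Assume that $\nu$ and $|\Sigma|$ are known, that $\Omega(\sqrt n)\le|\Sigma|\le o(n)$, and that $\nu^2|\Sigma|^2/n$ converges to a limit greater than $1/e$. For each fixed $\epsilon>0$, a polynomial time algorithm returns $\hat\Sigma$ with $|\hat\Sigma\triangle\Sigma|\le\epsilon|\Sigma|$ with probability $1-o(1)$.
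\end{proposition}

\end{document}
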